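# Convex rates of every order for nonsmooth geodesically convex problems with a regular but unknown metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize possibly nonsmooth functions that are geodesically convex (g-convex) for a metric the algorithm cannot access. We assume that the inverse exponential map is regular in Euclidean coordinates, as measured by a known radius $R$ and a known distortion $\Lambda$. Both are finite for a smooth Hadamard metric on an open set when the level set is compact. Under this assumption, momentum restores the rates of convex optimization. Given Majorization-Minimization (MM) surrogates whose gradient error has order $q\ge0$, our method reaches accuracy $\epsilon$ after $O(\epsilon^{-2/(3q+1)})$ regularized subproblems. For a difference $f-h$ of convex functions, a proximal form of the Convex-Concave Procedure thus converges at rate $O(k^{-2})$ if $\nabla h$ is Lipschitz, and at rate $O(k^{-1/2})$ if $h$ is only differentiable and Lipschitz. With a Lipschitz Hessian, Newton-type steps converge at rate $O(k^{-7/2})$. On a convex domain, a projected heavy ball method needs $O(\epsilon^{-2})$ stochastic subgradients of bounded second moment. On the positive definite matrices, we give an explicit difference-of-convex form for every Lipschitz g-convex function.

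## 1 Introduction

We consider problems of the form

$$\min_{x\in\mathcal M}\ \phi(x)=f(x)-h(x), \tag{1.1}$$

where $\mathcal M\subseteq\mathbb R^n$ is open and $\phi$ is g-convex for some Riemannian metric on $\mathcal M$. The function $f$ may be nonsmooth and may encode constraints. The algorithm works in the coordinates of $\mathbb R^n$ and never evaluates the metric. Examples include Brascamp–Lieb constants, robust covariance estimators and matrix barycenters. They also include *hidden convex* problems, which become convex after an unknown change of variables.

Weber and Sra (2022) studied the difference-of-convex (DC) case, in which $f$ and $h$ are Euclidean convex and $\nabla h$ is Lipschitz. They showed that the Convex-Concave Procedure (CCCP) converges globally at rate $O(1/k)$, although it uses no Riemannian operations. They proposed a broader study of such Euclidean methods. In particular, they asked about removing the smoothness constant, about nondifferentiable objectives, and about computing DC representations.

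What does a method lose by ignoring the metric? In the nonsmooth, CCCP and second-order settings, the known bounds are polynomially worse than those of convex optimization. The optimal convex methods are analyzed through the distance to a minimizer, and a method that ignores the metric has no evident control over that distance. We show that for a regular metric, the dependence on the accuracy can nevertheless be kept.

### 1.1 Main contributions

All results assume that $\phi$ is $(R,\Lambda)$-regular on the relevant sets (Definition 3.1), and that these constants are given to the algorithm.

1. **MM steps of any order.** Suppose the gradient error of the surrogate is at most $H\|x-y\|^q$. Apart from an additive logarithmic term, our method solves
$$O\Big((q+1)\,\Lambda^{\frac{q+1}{3q+1}}\big(HR^{q+1}/\epsilon\big)^{\frac2{3q+1}}\Big)$$
regularized subproblems (Theorem 3.4). The objective need not be differentiable. For $0<q\le1$ and for integers $q\ge2$, the exponent of $\epsilon$ is optimal already for convex functions.

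2. **Nonsmooth stochastic problems.** On a convex domain, a projected heavy ball method needs $O(\Lambda G^2R^2/\epsilon^2)$ stochastic subgradients with second moment at most $G^2$ (Theorem 3.7). The dependence on $\epsilon$ is optimal.

3. **Positive definite matrices.** Every Lipschitz g-convex function has an explicit DC representation (Proposition 4.4). For these functions and for the usual log-determinant programs, proximal CCCP with momentum converges at rate $O(1/k^2)$, provided the level set stays within bounded distance of the minimizers. The constants are polynomial in that Riemannian distance (Corollary 4.3).

The table compares oracle complexities for methods without access to the metric. The earlier bounds ask less of the metric than we do: they need only a one-sided comparison of distances.

| Oracle | Earlier bound | This paper |
|---|---|---|
| Stochastic subgradients | $\tilde O(\epsilon^{-3})$ (Fatkhullin et al., 2024) | $O(\epsilon^{-2})$ |
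| CCCP steps (here with a proximal term), $\nabla h$ Lipschitz | $O(\epsilon^{-1})$ (Weber and Sra, 2022) | $O(\epsilon^{-1/2})$ |
| Regularized Newton steps, Lipschitz Hessian | $O(\epsilon^{-1/2})$ (Nesterov and Polyak, 2006) | $O(\epsilon^{-2/7})$ |

### 1.2 Related work

**CCCP and DC programming.** CCCP is due to Yuille and Rangarajan (2003). The analysis of Weber and Sra builds on the first-order surrogates of Mairal (2015), which correspond to $q=1$ here. Proximal DC algorithms with extrapolation were studied by Wen et al. (2018), with convergence to stationary points.

**Hidden convexity.** Nesterov and Polyak (2006) and Fatkhullin et al. (2024) analyze Euclidean methods on nonlinear transformations of convex functions. The closest work on faster rates is that of Tyurin et al. (2026, Table 49). They report convex-type guarantees for stochastic first-order methods when the objective is smooth and the change of variables is nearly affine. Our focus is on nonsmooth objectives, higher orders and curved metrics, with no smallness condition. Barakat et al. (2026) obtain optimal regret for online gradient descent under a compatibility condition on the change of variables, which we do not need. Gupta and Wojtowytsch (2025) prove acceleration under an aiming condition along straight lines. The Polyak–Łojasiewicz condition alone does not permit acceleration (Yue et al., 2023).

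**Riemannian optimization.** When the metric is known, fast methods exist for nonsmooth problems (Zhang and Sra, 2016) and smooth problems (Kim and Yang, 2022; Martínez-Rubio and Pokutta, 2023). Han (2026) studies higher orders. Martínez-Rubio (2022) accelerates through a Euclidean chart adapted to constant curvature. Curvature factors in these bounds are unavoidable in general (Criscitiello and Boumal, 2023; Criscitiello, 2026).

**Techniques.** Our steps satisfy a relative error condition of the kind introduced by Monteiro and Svaiter (2013), with an absolute tolerance as in Nesterov (2015). Shortening the momentum update and keeping the better of two points follows Carmon et al. (2022). Energy estimates for momentum on nonconvex functions appear in Jin et al. (2018), Mai and Johansson (2020) and Li and Lin (2022). We combine such an estimate with a discrete form of the virial theorem (Clausius, 1870), applied to the inverse exponential map. This replaces the usual distance-based potential.

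## 2 Background and Notation

### 2.1 Geodesic convexity in coordinates

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. The function $\phi:\mathcal M\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and attains its finite minimum $\phi^*$. We write $\partial\phi(x)$ for the Fréchet subdifferential, the set of $g$ with $\phi(z)\ge\phi(x)+\langle g,z-x\rangle+o(\|z-x\|)$.

We call $\phi$ *g-convex* if each pair $x,z\in\operatorname{dom}\phi$ is joined by a geodesic $\gamma:[0,1]\to\mathcal M$ with

$$\phi(\gamma(t))\le(1-t)\phi(x)+t\phi(z). \tag{2.1}$$

Put $\ell(x,z):=\dot\gamma(0)$. On a Hadamard manifold, $\ell(x,z)=\operatorname{Exp}_x^{-1}(z)$. The proofs use only (2.1) and differentiability of $\gamma$ at $0$, so we allow any family of such curves in place of geodesics.

For $g\in\partial\phi(x)$, we have $t(\phi(z)-\phi(x))\ge\phi(\gamma(t))-\phi(x)\ge t\langle g,\ell(x,z)\rangle+o(t)$. Hence

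$$\phi(z)\ge\phi(x)+\langle g,\ell(x,z)\rangle. \tag{2.2}$$

This is the invexity inequality of Hanson (1981), with kernel $\ell$.

### 2.2 Surrogate functions

**Definition 2.1.** Let $q\ge0$ and $H>0$, and let $\mathcal B\subseteq\mathcal M$ be a closed ball. The functions $\psi_y=\phi+\theta_y$, $y\in\mathcal B$, are *surrogates of order $q$ on $\mathcal B$* if each $\theta_y$ is continuously differentiable near $\mathcal B$ and

$$\theta_y(y)=0,\qquad \|\nabla\theta_y(x)\|\le H\|x-y\|^q\quad\text{for all }x\in\mathcal B.$$

We use the convention $0^0=1$. There are two main examples.

- **CCCP.** Let $f$ be closed and convex, and let $h$ be convex and differentiable. Take $\psi_y(x)=f(x)-h(y)-\langle\nabla h(y),x-y\rangle$. Then $\theta_y\ge0$ and $\nabla\theta_y(x)=\nabla h(x)-\nabla h(y)$. If $\nabla h$ is $\nu$-Hölder with constant $H$, the order is $q=\nu$. If $h$ is merely $G$-Lipschitz, we may take $q=0$ and $H=2G$.
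- **Taylor models.** Let the $m$-th derivative of $h$ be $\nu$-Hölder with constant $H$. Here $h$ need not be convex. Replacing $h$ by its Taylor polynomial of degree $m$ at $y$ gives surrogates of order $q=m-1+\nu$. A Lipschitz Hessian gives $q=2$.

## 3 Euclidean momentum with global complexity via g-convexity

The geometry enters through two numbers.

**Definition 3.1.** Let $R>0$ and $\Lambda\ge1$. The g-convex function $\phi$ is *$(R,\Lambda)$-regular* on a set $\mathcal B$ if the following holds for some minimizer $x^*$. With $W(x):=-\ell(x,x^*)$, all $x,z\in\mathcal B\cap\operatorname{dom}\phi$ satisfy

- (a) $\|W(x)\|\le R$;
- (b) $\|W(x)-W(z)\|\le\Lambda\|x-z\|$;
- (c) $\|\ell(x,z)-(z-x)\|\le(\Lambda/R)\|z-x\|^2$.

For a convex function, $W(x)=x-x^*$ and $\Lambda=1$. In general, (2.2) gives the following for $x,z\in\mathcal B\cap\operatorname{dom}\phi$ and $g\in\partial\phi(z)$:

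$$\phi(z)-\phi^*\le\langle g,W(z)\rangle, \tag{3.1}$$

$$\phi(z)-\phi(x)\le\langle g,z-x\rangle+(\Lambda/R)\|g\|\,\|z-x\|^2. \tag{3.2}$$

Fix a starting point $x_{\rm in}\in\operatorname{dom}\phi$ and let $\mathcal S=\{\phi\le\phi(x_{\rm in})\}$.

**Assumption 3.2.** Put $\sigma=R/\Lambda$. Every closed ball of radius $\sigma$ centered in $\mathcal S$ lies in $\mathcal M$. On each such ball, $\phi$ is $(R,\Lambda)$-regular and has surrogates of order $q$ with constant $H$.

**Remark 3.3.** Suppose the metric is smooth and Hadamard, and $\mathcal S$ is compact. Then the geometric part of Assumption 3.2 holds for some finite $R,\Lambda$. Likewise, $\phi$ is regular on every compact convex subset of $\mathcal M$. We verify this in Appendix A.1. Section 4 gives explicit constants.

### 3.1 Algorithm

The method runs in epochs. Each epoch starts at rest and tries to lower $\phi$ by a target amount $D$. Given $D$, set

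$$a=\frac{\sigma}{5000},\qquad K=\Big\lceil\Big(\frac{Ha^{q+1}}{16D}\Big)^{\frac2{3q+1}}\Big\rceil,\qquad r=\frac a{K^{3/2}},\qquad \lambda=\frac{Kr^2}{32D}. \tag{3.3}$$

Define the regularizer $\rho$ by

$$\omega(t)=\max\{1,t/r\}^{\max\{q-1,0\}},\qquad \rho(t)=\frac1\lambda\int_0^t s\,\omega(s)\,ds.$$

For $q\le1$, this is simply $\rho(t)=t^2/(2\lambda)$. Let $C_0=4\cdot10^5$. We have not tried to optimize the numerical constants.

**Algorithm 1 (Euclidean MM with momentum).**

*Input:* $x_{\rm in}$, the constants $q,H,R,\Lambda$, a bound $\bar\Delta\ge\phi(x_{\rm in})-\phi^*$, and $\epsilon$.

Set $x\leftarrow x_{\rm in}$ and $D\leftarrow\bar\Delta/\Lambda$. Repeat the following epoch.

1. Compute (3.3). Set $x_0=x$ and $p_0=0$. Let $\mathcal B$ be the closed ball of radius $\sigma$ around $x_0$.
2. For $k=0,\dots,K-1$:
   - Set $y_k=x_k+p_k$ and find $z_k\in\operatorname{argmin}_{z\in\mathcal B}\ \psi_{y_k}(z)+\rho(\|z-y_k\|)$.
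   - If $\phi(z_k)\le\phi(x_0)-D$, the epoch *succeeds*: set $x\leftarrow z_k$ and begin a new epoch.
   - Set $\lambda_k=\lambda/\omega(\|z_k-y_k\|)$ and $p_{k+1}=z_k-x_k+\lambda_k\nabla\theta_{y_k}(z_k)$.
   - Let $x_{k+1}$ be whichever of $x_k,z_k$ has the smaller value of $\phi$.
3. If the loop completes, the epoch *fails*. If $C_0\Lambda D\le\epsilon$, output $x$. Otherwise set $D\leftarrow D/2$.

For CCCP, the subproblem is the usual convex one with a proximal term added. The momentum update is then $p_{k+1}=z_k-x_k+\lambda(\nabla h(z_k)-\nabla h(y_k))$.

### 3.2 Convergence analysis

**Theorem 3.4.** *Let $\phi$ be g-convex, let Assumption 3.2 hold, and let $0<\epsilon\le\bar\Delta$. Algorithm 1 outputs $x$ with $\phi(x)-\phi^*\le\epsilon$ after at most*

$$C\left[\Lambda\log\frac{2\bar\Delta}{\epsilon}+(q+1)\,\Lambda^{\frac{q+1}{3q+1}}\Big(\frac{HR^{q+1}}{\epsilon}\Big)^{\frac2{3q+1}}\right]$$

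*subproblems, where $C$ is an absolute constant.*

The idea is easiest to see in continuous time. Release a particle from rest under $\ddot x=-\nabla\phi(x)$. Until $\phi$ has dropped by $D$, conservation of energy gives $\|\dot x\|^2\le2D$. By (3.1) and (b),

$$\frac{d}{dt}\langle\dot x,W(x)\rangle\le-(\phi(x)-\phi^*)+\Lambda\|\dot x\|^2 .$$

The inner product on the left is bounded by $R\sqrt{2D}$ in absolute value. So if the drop takes a long time, the gap must be $O(\Lambda D)$. Nothing here requires $W$ to be a Euclidean gradient field. The next lemma is the discrete version of this argument.

**Lemma 3.5.** *Let $x_0\in\operatorname{dom}\phi$. Suppose that on the ball $\mathcal B\subseteq\mathcal M$ of radius $\sigma=R/\Lambda$ around $x_0$, the function $\phi$ is $(R,\Lambda)$-regular and has surrogates of order $q$ with constant $H$. Then the epoch started at $x_0$ is well defined. If it fails, then $\phi(x_0)-\phi^*\le C_0\Lambda D$.*

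*Proof.* Put $P=r\sqrt K$. By (3.3),

$$r\le P=\frac{\sigma}{5000K},\qquad \lambda D=\frac{P^2}{32},\qquad H\lambda r^{q-1}\le\frac12 .$$

The last inequality implies

$$\frac{\lambda}{\omega(t)}\,Ht^q\le\frac12\max\{t,r\}\qquad(t\ge0). \tag{3.4}$$

Indeed, for $t\le r$ the left side is at most $\lambda Hr^q$, and for $t>r$ it is at most $\lambda Hr^{q-1}t$. It follows that $Ht^q\le\frac12(\rho'(t)+r/\lambda)$. Integrating along a segment gives

$$|\theta_y(x)|\le\frac12\rho(\|x-y\|)+\frac{r\|x-y\|}{2\lambda}\qquad(x,y\in\mathcal B). \tag{3.5}$$

Write

$$u_k=y_k-z_k,\qquad t_k=\|u_k\|,\qquad s_k=z_k-x_k,\qquad e_k=\lambda_k\nabla\theta_{y_k}(z_k).$$

Then $p_k=s_k+u_k$ and $p_{k+1}=s_k+e_k$. We prove by induction that, as long as the epoch has not succeeded,

$$\|p_k\|^2+\frac34\sum_{j<k}t_j^2\le\frac38P^2,\qquad \|s_j\|\le5P\quad(j<k). \tag{3.6}$$

This is trivial for $k=0$. Assume it for some $k<K$. Then $\|p_k\|\le P$ and $\|x_k-x_0\|\le5kP$, so $x_k,y_k\in\mathcal B$. The minimizer $z_k$ exists by compactness and lower semicontinuity. Suppose step $k$ does not succeed, so that

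$$\phi(z_k)>\phi(x_0)-D\ge\phi(x_k)-D.$$

*Step 1: the step is short.* The subproblem's value at $z_k$ is at most its value at $x_k$. With (3.5), this gives

$$\rho(t_k)\le3\rho(P)+2D+\frac{r(t_k+P)}\lambda\le3\rho(P)+\frac1\lambda\Big(\frac{17}{16}P^2+Pt_k\Big).$$

The ratio $\rho(t)/t^2=\lambda^{-1}\int_0^1\tau\,\omega(t\tau)\,d\tau$ is nondecreasing and at least $1/(2\lambda)$. If $t_k\ge4P$, dividing by $\rho(t_k)/t_k^2$ would give

$$t_k^2\le3P^2+\tfrac{17}8P^2+2Pt_k<t_k^2,$$

which is impossible. Hence $t_k<4P$ and $\|s_k\|\le5P$.

In particular, $\|z_k-x_0\|\le5KP<\sigma$, so $z_k$ is interior to $\mathcal B$. The optimality condition of the subproblem yields $g_k\in\partial\phi(z_k)$ with

$$\lambda_kg_k=u_k-e_k=p_k-p_{k+1}. \tag{3.7}$$

By (3.4), $\|e_k\|\le\frac12\max\{t_k,r\}$. Therefore $\|\lambda_kg_k\|\le6P$.

*Step 2: the energy estimate.* We have $\phi(x_{k+1})-\phi(x_k)=\min\{0,\phi(z_k)-\phi(x_k)\}$ and $0<\lambda_k\le\lambda$. Using (3.2) and (3.7),

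$$\begin{aligned}
2\lambda\big(\phi(x_{k+1})-\phi(x_k)\big)&\le2\lambda_k\big(\phi(z_k)-\phi(x_k)\big)\\
&\le2\langle u_k-e_k,s_k\rangle+\frac{300P^3}{\sigma}\\
&\le2\langle u_k-e_k,s_k\rangle+\frac{r^2}{16}.
\end{aligned}$$

The last line uses $P^3/\sigma=r^2/5000$. Also,

$$\begin{aligned}
\|p_{k+1}\|^2-\|p_k\|^2&=-2\langle u_k-e_k,s_k\rangle+\|e_k\|^2-t_k^2\\
&\le-2\langle u_k-e_k,s_k\rangle+\frac{r^2}4-\frac34t_k^2 .
\end{aligned}$$

Add these two inequalities, and sum over steps $0,\dots,k$. Since $\phi(x_{k+1})>\phi(x_0)-D$,

$$\|p_{k+1}\|^2+\frac34\sum_{j\le k}t_j^2\le2\lambda D+\frac5{16}Kr^2=\frac38P^2 .$$

This completes the induction.

*Step 3: the virial estimate.* Suppose the epoch fails. By (3.6), $\sum_{k<K}t_k^2\le Kr^2/2$. So at least half of the steps have $t_k\le r$, and these steps have $\lambda_k=\lambda$. Thus $\sum_k\lambda_k\ge K\lambda/2$.

Let $\Delta=\phi(x_0)-\phi^*$. We may assume $\Delta>D$. Each $z_k$ satisfies $\phi(z_k)-\phi^*>\Delta-D$. By (3.1), (3.7) and summation by parts,

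$$\begin{aligned}
\frac{K\lambda}2(\Delta-D)&\le\sum_{k=0}^{K-1}\langle p_k-p_{k+1},W(z_k)\rangle\\
&=\sum_{k=1}^{K-1}\langle p_k,W(z_k)-W(z_{k-1})\rangle-\langle p_K,W(z_{K-1})\rangle .
\end{aligned}$$

Since $x_k\in\{x_{k-1},z_{k-1}\}$, we have $\|z_k-z_{k-1}\|\le\|s_k\|+\|s_{k-1}\|\le10P$. By (a), (b) and $R=5000\Lambda KP$, the right side is at most

$$10\Lambda KP^2+PR=5010\,\Lambda KP^2=160320\,\Lambda K\lambda D .$$

Hence $\Delta\le D+320640\,\Lambda D\le C_0\Lambda D$. ∎

*Proof of Theorem 3.4.* The value $\phi(x)$ never increases, so every epoch starts in $\mathcal S$ and Lemma 3.5 applies. In particular, the output is $\epsilon$-optimal.

Let $D_j=2^{-j}\bar\Delta/\Lambda$. When the target first equals $D_j$, the gap is at most $2C_0\Lambda D_j$. For $j=0$ this follows from the choice of $\bar\Delta$, and for $j\ge1$ from the preceding failure. So at most $2C_0\Lambda+1$ epochs use the target $D_j$.

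The last index $J$ satisfies $D_J>\epsilon/(2C_0\Lambda)$ and $J\le\log_2(2C_0\bar\Delta/\epsilon)$. Put $\kappa=2/(3q+1)$. Since $a\le R/\Lambda$, the number of subproblems is at most

$$(2C_0\Lambda+1)\sum_{j=0}^J\Big[1+\Big(\frac{Ha^{q+1}}{16D_j}\Big)^\kappa\Big]\le3C_0\Lambda\Big[J+1+\frac1{1-2^{-\kappa}}\Big(\frac{2C_0HR^{q+1}}{\Lambda^q\epsilon}\Big)^\kappa\Big].$$

Finally, $\kappa\le2$, $(1-2^{-\kappa})^{-1}=O(q+1)$, and $1-q\kappa=(q+1)/(3q+1)$. ∎

**Solving the subproblem.** Suppose $\theta_y\ge0$ on $\mathcal M$, as in CCCP. Then the lower bound on $\theta_{y_k}(z_k)$ used in Step 1 holds everywhere, so we may minimize over $\mathcal M$ instead of $\mathcal B$ whenever that minimum is attained. For Taylor models the subproblem can be nonconvex. The proof then needs only a stationary point whose subproblem value is at most that of $x_k$.

**Remark 3.6 (optimality).** A convex function restricted to a ball of diameter $R$ is $(R,1)$-regular. In high dimension, deterministic methods that query derivatives need $\Omega((HR^{q+1}/\epsilon)^{2/(3q+1)})$ queries on this subclass, with constants depending on $q$. See Guzmán and Nemirovski (2015) for $0<q\le1$ and Arjevani et al. (2019) for integers $q\ge2$. For $q=1$, the bound also applies to the CCCP oracle. Given a convex $H$-smooth function $F$, let $h=\frac H2\|\cdot\|^2-F$, and let $f$ be $\frac H2\|\cdot\|^2$ plus the indicator of the ball. Each subproblem then uses one gradient of $F$. We do not claim that the dependence on $\Lambda$ is optimal.

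### 3.3 Stochastic subgradients

We now drop the surrogates. Suppose that $\mathcal X=\operatorname{dom}\phi$ is closed and convex. At each $x\in\mathcal X$, an oracle returns a random vector $g$ with

$$\mathbb E g\in\partial\phi(x),\qquad \mathbb E\|g\|^2\le G^2, \tag{3.8}$$

conditionally on the past. For a finite sum, one sampled component can serve as this oracle.

**Algorithm 2 (projected heavy ball).** Run stages with $\delta=GR,\ GR/2,\ GR/4,\dots$, for as long as $\delta>\epsilon$. In each stage, set

$$K=\Big\lceil\frac{624\Lambda G^2R^2}{\delta^2}\Big\rceil,\qquad \eta=\frac{\delta}{KG^2},\qquad \tau=\frac{12\Lambda}K,\qquad \beta=1-\tau .$$

Start from the current point $x_0=x_{-1}\in\mathcal X$. With $g_k$ the oracle's answer at $x_k$ and $\Pi_{\mathcal X}$ the Euclidean projection, iterate

$$x_{k+1}=\Pi_{\mathcal X}\big(x_k+\beta(x_k-x_{k-1})-\eta g_k\big),\qquad k=0,\dots,K-1.$$

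The stage returns a uniformly random point among $x_0,\dots,x_{K-1}$.

**Theorem 3.7.** *Let $\phi$ be g-convex and $(R,\Lambda)$-regular on its closed convex domain $\mathcal X$. Assume (3.8), and let $0<\epsilon<GR$. Algorithm 2 returns $x$ with $\mathbb E\phi(x)-\phi^*\le\epsilon$ after at most $850\,\Lambda G^2R^2/\epsilon^2$ oracle calls.*

*Proof.* By (3.1), every point of $\mathcal X$ has gap at most $GR$. We show that a stage whose initial expected gap is at most $\delta$ ends with expected gap at most $\delta/2$. Write

$$v_k=x_k-x_{k-1},\qquad \xi_k=\beta v_k-\eta g_k,$$

$$\Delta_k=\mathbb E\phi(x_k)-\phi^*,\qquad T_k=\mathbb E\|\xi_k\|^2,\qquad U_k=\mathbb E\langle v_k,W(x_k)\rangle,$$

with $T_{-1}=0$. Projection is nonexpansive, so $\|v_{k+1}\|\le\|\xi_k\|$.

*Energy.* The conditional mean of $g_k$ is a subgradient of norm at most $G$. By (3.2),

$$\mathbb E\langle g_k,v_k\rangle\ge\Delta_k-\Delta_{k-1}-(\Lambda G/R)\,\mathbb E\|v_k\|^2 .$$

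Since $\delta\le GR$, we have $2\eta\Lambda G/R\le\tau$. Expanding $\|\xi_k\|^2$ and using $\beta^2+\beta\tau=\beta$ gives

$$T_k\le\beta T_{k-1}+2\beta\eta(\Delta_{k-1}-\Delta_k)+\eta^2G^2 .$$

Summing over $k$ yields

$$T_{K-1}+\tau\sum_{k=0}^{K-2}T_k\le2\eta\delta+K\eta^2G^2=3\eta\delta. \tag{3.9}$$

*Virial.* The vector $\xi_k-v_{k+1}$ is an outer normal to $\mathcal X$ at $x_{k+1}$. The geodesic from $x_{k+1}$ to $x^*$ stays in $\mathcal X$, so $\langle\xi_k-v_{k+1},W(x_{k+1})\rangle\ge0$. By (b) and (3.1),

$$U_{k+1}\le\mathbb E\langle\xi_k,W(x_{k+1})\rangle\le\mathbb E\langle\xi_k,W(x_k)\rangle+\Lambda T_k\le\beta U_k-\eta\Delta_k+\Lambda T_k .$$

We have $U_0=0$ and $|U_k|\le R\sqrt{T_{k-1}}$. Summing, and then using Cauchy–Schwarz and (3.9),

$$\begin{aligned}
\eta\sum_{k=0}^{K-1}\Delta_k&\le R\Big(\sqrt{T_{K-1}}+\tau\sum_{k=0}^{K-2}\sqrt{T_k}\Big)+\Lambda\sum_{k=0}^{K-1}T_k\\
&\le R\sqrt{(1+\tau K)\,3\eta\delta}+\frac{3\Lambda\eta\delta}\tau .
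\end{aligned}$$

Divide by $\eta K$ and use $1+\tau K\le13\Lambda$. This gives

$$\frac1K\sum_{k=0}^{K-1}\Delta_k\le GR\sqrt{\frac{39\Lambda}K}+\frac\delta4\le\frac\delta2 .$$

Stage $j\ge0$ makes at most $625\Lambda4^j$ calls, and there are $\lceil\log_2(GR/\epsilon)\rceil$ stages. Summing gives the claim. ∎

The lower bound $\Omega(G^2R^2/\epsilon^2)$ holds already for convex functions (Nemirovski and Yudin, 1983).

## 4 Applications

### 4.1 Hidden convexity

Let $\mathcal X$ be compact and convex with nonempty interior. Let $\phi=\Phi\circ c$ on $\mathcal X$ and $\phi=+\infty$ elsewhere, where $\Phi$ is convex and lower semicontinuous on the convex set $c(\mathcal X)\subset\mathbb R^n$. As in Fatkhullin et al. (2024), assume $\|c(x)-c(z)\|\ge\mu\|x-z\|$ for some $\mu>0$. Assume in addition that $c$ has an $L_c$-Lipschitz Jacobian.

**Proposition 4.1.** *Under these assumptions, $\phi$ is $(R,\Lambda)$-regular on $\mathcal X$ with $R=\operatorname{diam}c(\mathcal X)/\mu$ and $\Lambda=1+2L_cR/\mu$.*

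The proof is in Appendix A.2. Theorem 3.7 now gives $O(\epsilon^{-2})$ samples for nonsmooth $\Phi$. If $\phi$ is the restriction to $\mathcal X$ of a function with Lipschitz Hessian, Theorem 3.4 gives $O(\epsilon^{-2/7})$ Newton-type steps. Neither algorithm evaluates $c$.

### 4.2 Log-determinant programs

Let $\mathbb P_d$ be the positive definite matrices, with norm $\|V\|_X=\|X^{-1/2}VX^{-1/2}\|_F$ and Riemannian distance $d_R$. In a fixed Frobenius norm, the constants of Definition 3.1 can be exponential in the Riemannian radius. We avoid this by running the epoch that starts at $X_0$ in the Euclidean norm $\|\cdot\|_{X_0}$. This is a linear change of coordinates, made once per epoch.

**Lemma 4.2.** *Let $\phi$ be g-convex on $\mathbb P_d$, with a minimizer within Riemannian distance $R_0>0$ of $X_0$. Put $R=2R_0$ and $\Lambda=8(1+R_0)$. In the norm $\|\cdot\|_{X_0}$, the function $\phi$ is $(R,\Lambda)$-regular on the ball of radius $R/\Lambda$ around $X_0$. On this ball, $\frac34X_0\preceq X\preceq\frac54X_0$.*

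The proof is in Appendix A.3.

**Corollary 4.3.** *Let $\phi=f-h$ be g-convex on $\mathbb P_d$. Let $f$ be finite and convex, and let $h$ be $C^2$ with $0\le D^2h(X)[V,V]\le w\|V\|_X^2$. Suppose every point of $\mathcal S$ is within Riemannian distance $R_0$ of a minimizer. With CCCP surrogates and the norms above, Algorithm 1 reaches accuracy $\epsilon\le\bar\Delta$ after*

$$O\Big((1+R_0)\log\frac{2\bar\Delta}\epsilon+R_0\sqrt{\frac{(1+R_0)\,w}{\epsilon}}\Big)$$

*Euclidean convex subproblems.*

*Proof.* On the ball of Lemma 4.2, $\|V\|_X\le\frac43\|V\|_{X_0}$. So the surrogates have order $q=1$ with $H=2w$. Lemma 3.5 concerns a single epoch and holds in any Euclidean norm. The proof of Theorem 3.4 therefore applies unchanged. ∎

Consider objectives of the form

$$\phi(X)=-b\log\det X+\sum_iw_i\log\det N_i(X),\qquad N_i(X)=B_i+A_i^\top XA_i\succ0,$$

with $b,w_i>0$ and $B_i\succeq0$. These are g-convex (Sra and Hosseini, 2015). They include the Brascamp–Lieb objective, matrix scaling, Tyler's estimator in the inverse scatter matrix, and S-divergence barycenters.

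Take $f=-b\log\det$. The matrices $E_i=X^{1/2}A_iN_i(X)^{-1/2}$ are contractions, so

$$D^2h(X)[V,V]=\sum_iw_i\big\|E_i^\top X^{-1/2}VX^{-1/2}E_i\big\|_F^2\le\Big(\sum_iw_i\Big)\|V\|_X^2 .$$

Thus Corollary 4.3 applies with $w=\sum_iw_i$ whenever $R_0$ is finite. No Euclidean smoothness constant appears. In coordinates where $X_0=I$, the subproblem at $Y$ has the closed-form solution

$$\tfrac12\big(Z+(Z^2+4\lambda bI)^{1/2}\big),\qquad Z=Y-\lambda\sum_iw_iA_iN_i(Y)^{-1}A_i^\top .$$

### 4.3 DC representations of Lipschitz g-convex functions

The following elementary observation answers the representation question of Weber and Sra for Lipschitz functions on $\mathbb P_d$.

**Proposition 4.4.** *If $\phi:\mathbb P_d\to\mathbb R$ is g-convex and $G$-Lipschitz for $d_R$, then $f=\phi-G\log\det$ is Euclidean convex. Hence $\phi=f-h$ with $h=-G\log\det$.*

*Proof.* If $X\preceq Y$, then $\log(X^{-1/2}YX^{-1/2})\succeq0$. Its Frobenius norm is therefore at most its trace, that is, $d_R(X,Y)\le\log\det Y-\log\det X$. So $f$ is nonincreasing in the Loewner order. It is also g-convex, because $\log\det$ is affine along geodesics.

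For any $X,Y$, the geodesic $\gamma(t)=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}$ satisfies $\gamma(t)\preceq(1-t)X+tY$, since $s^t\le1-t+ts$. Therefore

$$f((1-t)X+tY)\le f(\gamma(t))\le(1-t)f(X)+tf(Y).\qquad∎$$

Here $D^2h(X)[V,V]=G\|V\|_X^2$, so Corollary 4.3 applies with $w=G$. If $R_0$ is finite, any Lipschitz g-convex function on $\mathbb P_d$ can thus be minimized through $O(\epsilon^{-1/2})$ Euclidean convex problems, whether or not it is differentiable. These problems need not have closed-form solutions.

## 5 Conclusion

For g-convex problems with a regular metric, Euclidean methods can attain the convex exponents in the nonsmooth, stochastic, CCCP and higher-order settings. The metric appears only in the analysis, through a Lipschitz vector field that points away from a minimizer.

Several questions remain open. We have not determined the best dependence on $\Lambda$, and we have not treated variance reduction for finite sums. Our CCCP variant adds a proximal term and requires $h$ to be differentiable. It would be useful to know whether the same rates are possible with the unmodified CCCP oracle.

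## A Proof Details

### A.1 Finiteness of the constants (Remark 3.3)

On a Hadamard manifold, $\ell$ is smooth on $\mathcal M\times\mathcal M$, with $\ell(x,x)=0$ and $\partial_z\ell(x,x)=I$. Choose $\sigma_0>0$ so that the closed Euclidean $\sigma_0$-neighborhood $\mathcal N$ of $\mathcal S$ lies in $\mathcal M$. This set is compact. Take $R=\max_{\mathcal N}\|W\|$ and

$$\Lambda=\max\Big\{1,\ \frac R{\sigma_0},\ \max_{\mathcal N}\|DW\|,\ \frac R2\max_{\mathcal N\times\mathcal N}\|\partial_z^2\ell\|\Big\}.$$

Each ball in Assumption 3.2 is a convex subset of $\mathcal N$. Conditions (b) and (c) follow from the mean value inequality and Taylor's theorem. The same argument applies to any compact convex subset of $\mathcal M$. ∎

### A.2 Proof of Proposition 4.1

Write $J_x$ for the Jacobian of $c$. The lower bound on $\|c(x)-c(z)\|$ gives $\|J_x^{-1}\|\le1/\mu$ at interior points, and hence on all of $\mathcal X$ by continuity.

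The curve $\gamma(t)=c^{-1}((1-t)c(x)+tc(z))$ satisfies (2.1) and $\|\gamma(t)-x\|=O(t)$. Expanding $c$ at $x$ shows that

$$\ell(x,z)=J_x^{-1}(c(z)-c(x)).$$

This gives (a). Taylor's theorem gives $\|\ell(x,z)-(z-x)\|\le\frac{L_c}{2\mu}\|z-x\|^2$, and hence (c). Finally,

$$W(x)-W(z)=J_z^{-1}(J_z-J_x)W(x)+\ell(z,x).$$

Since $\|x-z\|\le R$, the right side has norm at most $(1+\frac32L_cR/\mu)\|x-z\|$. This proves (b). ∎

### A.3 Proof of Lemma 4.2

Congruences are linear isometries of $\mathbb P_d$, so we may assume $X_0=I$. The radius of the ball is $\sigma=R_0/(4(1+R_0))\le\min\{1/4,R_0/4\}$. Every $X$ in the ball has eigenvalues in $[3/4,5/4]$, so

$$\tfrac34\|V\|_X\le\|V\|_F\le\tfrac54\|V\|_X .$$

Consequently, $\delta:=d_R(X,X^*)\le R_0+\frac43\sigma\le\frac43R_0$.

*(a)* We have $\|W(X)\|_F\le\frac54\delta\le R$.

*(b)* The field $W$ is the Riemannian gradient of $\frac12d_R^2(\cdot,X^*)$. The sectional curvatures of $\mathbb P_d$ lie in $[-1/2,0]$. The Hessian comparison theorem therefore gives $\|\nabla_VW\|_X\le(1+\delta)\|V\|_X$; see Criscitiello and Boumal (2023, Lemma 5). The Levi-Civita connection is

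$$\nabla_VW=DW[V]-\tfrac12\big(VX^{-1}W+WX^{-1}V\big).$$

Since $\|W\|_X=\delta$, we get $\|DW[V]\|_X\le(1+2\delta)\|V\|_X$. Hence

$$\|DW[V]\|_F\le\tfrac53\big(1+\tfrac83R_0\big)\|V\|_F\le\Lambda\|V\|_F .$$

The ball is convex, so (b) follows.

*(c)* For $X,Z$ in the ball, put $E=X^{-1/2}(Z-X)X^{-1/2}$. Then $I+E\succeq\frac35I$ and $\ell(X,Z)=X^{1/2}\log(I+E)X^{1/2}$. Since $|\log(1+e)-e|\le e^2$ for $e\ge-\frac12$,

$$\|\ell(X,Z)-(Z-X)\|_F\le\tfrac54\|E\|_F^2\le\tfrac{20}9\|Z-X\|_F^2 .$$

This proves (c), because $\Lambda/R\ge4$. ∎
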